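# Spatial Congestion Games with Non-Increasing Payoffs Have Pure Nash Equilibria on Finite Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the absence of a pure Nash equilibrium (NE) in a spatial congestion game (SCG) can ever be deduced from the local structure of the network. In an SCG each user picks one channel, and its payoff is a user-specific, non-increasing function of the number of its interferers on that channel. An NE exists on trees, but not on all graphs. An $M$-cover of a network replaces every user by $M$ copies and every link by a perfect matching, so that each copy has the same surroundings as its original. We prove that every SCG has a finite cover with an NE. This holds for any number of channels, and also for directed and weighted interference. For unweighted games, a compact description of the cover and its NE can be computed in polynomial time. For a fixed degree and number of channels, $M$ need be at most exponential in the number of users. Exponential growth is necessary for directed and for weighted games. We also show that the users of any undirected, unweighted SCG can be rewired, preserving each user's number of neighbors in each of $T$ given classes, so that at most $5(TR\Delta)^2$ users want to switch. Here $R$ is the number of channels and $\Delta$ is the maximum degree.

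## I. Introduction

In this paper we give an existence theorem that applies to spatial congestion games on all interference graphs. These games were proposed by Ahmad, Tekin, Liu, Southwell and Huang [1] as a model of spectrum sharing. They differ from classical congestion games [2] in that a user is congested only by its neighbors in a graph. Throughout, each user selects one channel, payoffs are non-increasing in interference, and NE means pure strategy Nash equilibrium.

The known existence results restrict either the graph or the payoffs. With arbitrary payoffs, an NE exists on complete graphs [3], on trees and loops [1], and on weighted directed trees and acyclic digraphs [6]; see also [7]. On an arbitrary undirected graph, an NE exists for two channels or identical channels [1], [6], and for common linear payoffs [4]. Some restriction is needed, since an undirected game with five users and three channels can have no NE [5].

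Two results of [1] suggest that such failures have no local cause. First, the theorem on trees shows that a counterexample stops being one when its cycles are unrolled. Second, an NE exists on every regular bipartite graph when the users share their payoff functions. Every regular graph has a bipartite double cover, so in that case unrolling the cycles only twice is enough. This leads to our question:

*Does every SCG have a finite cover that possesses an NE?*

The answer is yes. Our findings are as follows, where $N$ is the number of users.

1. Every SCG, including directed and weighted ones, has a finite cover with an NE (Theorem 1). A cover of a tree consists of disjoint copies of that tree, so this contains the tree theorems of [1] and [6].
2. For fixed $\Delta$ and $R$, it suffices to take $2^{O(N)}$ copies of each user. For unweighted games of any degree, a compact description of a cover and its NE can be found in polynomial time (Theorem 2). Two copies suffice if each user has at most two relevant channels (Theorem 3).
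3. With three channels and degree four, $2^{\Omega(N)}$ copies can be necessary, both for directed games and for symmetric weighted games (Theorem 4). For undirected, unweighted games with four channels, $\Omega(\sqrt N)$ copies can be necessary (Theorem 5).
4. If a fraction $\varepsilon$ of the users may be dissatisfied, then $O(\Delta^2R^2/\varepsilon)$ copies suffice (Theorem 6). In undirected, unweighted games, a rewiring of the original users that respects $T$ given classes leaves at most $5(TR\Delta)^2$ of them dissatisfied, however large $N$ is (Theorem 7).

Several of our tools come from other areas. Angluin [8] used covers to describe what processors in a network cannot learn locally. The correspondence between covers and locally consistent distributions (Lemma 1) comes from the work of Koetter and Vontobel on decoding; see [9]. Message passing has been applied to graphical games in [10] and [11], and distributional fixed points of messages are standard in the cavity method [12]. These tools do not by themselves give existence, which fails for general graphical games. The new ingredient is an asymmetric message rule for congestion games. No message depends on the one travelling in the opposite direction, yet every consistent assignment of messages yields an NE.

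Section II reviews the model and Section III defines covers. Section IV proves the existence theorem, and Section V studies the size of the cover. Section VI treats profiles that satisfy almost all users. Sections VII and VIII contain a discussion and the conclusion. The counterexamples behind the lower bounds are in the Appendix.

## II. A Review of Spatial Congestion Games

Let $\mathcal I=\{1,\dots,N\}$ be the users and $\mathcal R=\{1,\dots,R\}$ the channels. Let $G=(\mathcal I,E)$ be a simple graph of maximum degree $\Delta\ge1$, and let $\mathcal N_i$ be the set of neighbors of $i$. If $i$ uses channel $r$, and $S\subseteq\mathcal N_i$ is the set of its neighbors on $r$, then $i$ receives a payoff $h^i_r(S)$. We call the game *monotone* if
$$S\subseteq S'\ \Longrightarrow\ h^i_r(S)\ge h^i_r(S').$$

The SCG of [1] is the case
$$h^i_r(S)=g^i_r(|S\cap\mathcal K_i|+1),$$
where $\mathcal K_i\subseteq\mathcal N_i$ is the interference set of $i$ and $g^i_r$ is non-increasing. We call $|S\cap\mathcal K_i|$ the *load* on $r$ seen by $i$. The game is *undirected* if $\mathcal K_i=\mathcal N_i$ for all $i$. In a *weighted* SCG [6], the load is $\sum_{j\in S}w_{ji}$ for given weights $w_{ji}\ge0$. All of these games are monotone.

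A user is *satisfied* if its channel is a best response to the channels of its neighbors. An NE is a profile in which all users are satisfied.

In examples we describe a user by a list $[r_1{:}\theta_1,\dots,r_{L-1}{:}\theta_{L-1},r_L]$. For $m<L$, channel $r_m$ pays $L-m+1$ when its load is below $\theta_m$, and $0$ otherwise. Channel $r_L$ always pays $1$, and unlisted channels pay $0$. The unique best response is the first listed channel whose load is below its threshold, or $r_L$ if there is none.

**Example 1.** The following undirected game has the same size as the counterexample of [5]. Join each of $u$ and $x$ to each of $v,w_1,w_2$, and let
$$u=[a{:}2,b],\quad v=[a{:}1,b],\quad x=[b{:}1,c],\quad w_1=w_2=[c{:}1,a].$$
Suppose that all users are on listed channels and that $v,x,w_1,w_2$ are satisfied. Then the channel of $u$ determines the others, and $(u,v,x,w_1,w_2)$ is either $(a,b,c,a,a)$ or $(b,a,b,c,c)$. User $u$ is dissatisfied in both profiles, so there is no NE.

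## III. Problem Formulation

**Definition 1 (Cover).** An *$M$-cover* of a game has $M$ copies of each user. For each edge $\{i,j\}\in E$, the copies of $i$ are linked to the copies of $j$ by a perfect matching. A copy of $i$ thus has exactly one neighbor for each $j\in\mathcal N_i$, and it evaluates these neighbors with the payoff functions $h^i_r$.

For instance, take two copies of Example 1, one in each of the two profiles found there. Reconnect each copy of $u$ to the users $w_1,w_2$ of the other copy. All ten users are now satisfied.

A *stable configuration* of user $i$ is a pair $(r,x)$, where $x\in\mathcal R^{\mathcal N_i}$ and $r$ is a best response of $i$ to $x$.

**Definition 2 (Local equilibrium).** A *local equilibrium* assigns to each user $i$ a probability distribution $\mu_i$ on its stable configurations, such that for all $\{i,j\}\in E$ and $a,b\in\mathcal R$,
$$\mu_i\{(r,x):r=a,\ x_j=b\}=\mu_j\{(r,x):r=b,\ x_i=a\}.\tag{1}$$

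A mixed or correlated equilibrium only requires choices to be optimal on average. A local equilibrium requires optimality in every realization, but its distributions need only agree along each edge.

**Lemma 1.** *Some $M$-cover has an NE if and only if there is a local equilibrium $\mu$ for which $M\mu$ is integral.*

*Proof.* Given an NE on a cover, let $M\mu_i(r,x)$ be the number of copies of $i$ that use $r$ and whose neighbors use $x$. After multiplication by $M$, both sides of (1) count the links between a copy of $i$ on $a$ and a copy of $j$ on $b$.

Conversely, give the configuration $(r,x)$ to $M\mu_i(r,x)$ copies of $i$. By (1), the copies of $i$ with $r=a,\ x_j=b$ can be matched to the copies of $j$ with $r=b,\ x_i=a$. Each copy then sees the channels in its configuration, so it is satisfied. ∎

**Remark 1.** Existence on trees does not by itself answer our question. Consider the following game on a 3-regular graph. Each player picks an element of $\mathbb Z_7$, and $r$ *beats* $s$ if $r-s\in\{1,2,4\}$. A player receives $1$ if it beats at least two neighbors, and $0$ otherwise. Any two elements are beaten by a common third, so in an NE everyone receives $1$.

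This is achievable on any finite part of the 3-regular tree, whatever is played outside it: choose a root and work towards it. On a finite 3-regular graph it would take $2N$ edges, and there are only $3N/2$. Hence no finite cover has an NE.

## IV. Existence of an NE on a Finite Cover

We first define messages and show that consistent messages make users satisfied. We then construct a cover on which all messages are consistent.

### A. The Message Rule

Let $\bar{\mathcal R}=\mathcal R\cup\{\varnothing\}$. An *input* of user $i$ is a vector $x\in\bar{\mathcal R}^{\mathcal N_i}$, where $x_j=\varnothing$ means that $j$ is ignored. Let $\beta_i(x)$ be the smallest channel $r$ that maximizes $h^i_r(\{j:x_j=r\})$. We write $x[j\leftarrow s]$ for $x$ with its $j$th entry replaced by $s$.

**Definition 3 (Harmless change).** Changing an entry from $s$ to $s'$ is *harmless for channel $r$* if either $s'=s$, or both $s\in\{r,\varnothing\}$ and $s'\ne r$.

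The next observation also underlies the proof for trees in [1].

**Lemma 2.** *In a monotone game, suppose that $\beta_i(x)=r$ and that for every $j$ the change from $x_j$ to $x'_j$ is harmless for $r$. Then $\beta_i(x')=r$.*

*Proof.* The set of neighbors on $r$ can only shrink, and the set on any other channel can only grow. So the payoff of $r$ does not fall, and no other payoff rises. Channel $r$ remains the smallest maximizer. ∎

On an edge $\{i,j\}$ with $i<j$, call $i$ the *leader* and $j$ the *follower*. Given inputs $x$ of $i$ and $y$ of $j$, put
$$a=\beta_i(x[j\leftarrow\varnothing]),\qquad b=\beta_j(y[i\leftarrow\varnothing]).$$
These are the channels the two users would choose if they ignored each other. The follower is *firm* if $\beta_j(y[i\leftarrow b])=b$, that is, if it would stay on $b$ even if the leader joined it. The messages are
$$m_{ij}(x)=a,\qquad m_{ji}(y)=\begin{cases}b&\text{if } j\text{ is firm},\\ \varnothing&\text{otherwise}.\end{cases}$$
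The leader always announces its preferred channel. The follower announces its own only if it would not give way. By construction,
$$m_{ij}(x)\text{ does not depend on }x_j,\qquad m_{ji}(y)\text{ does not depend on }y_i.\tag{2}$$

A message need not equal the channel that its sender finally uses. The following lemma shows that the discrepancy never matters to the recipient.

**Lemma 3.** *In a monotone game, let $i<j$ be adjacent, with inputs $x,y$ such that $y_i=m_{ij}(x)$ and $x_j=m_{ji}(y)$. Put $\sigma_i=\beta_i(x)$ and $\sigma_j=\beta_j(y)$. Then changing $x_j$ to $\sigma_j$ is harmless for $\sigma_i$, and changing $y_i$ to $\sigma_i$ is harmless for $\sigma_j$.*

*Proof.* We have $y_i=a$. If $a\ne b$, then Lemma 2 applied to $y[i\leftarrow\varnothing]$ gives $\sigma_j=b$.

*Case 1: $j$ is not firm.* Then $x_j=\varnothing$, so $\sigma_i=a=y_i$ and the entry $y_i$ is unchanged. Moreover $\sigma_j\neq a$. If $a\ne b$, this holds because $\sigma_j=b$. If $a=b$, it holds because $j$ is not firm. So $x_j$ changes from $\varnothing$ to a channel other than $\sigma_i$, which is harmless.

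*Case 2: $j$ is firm and $a\ne b$.* Then $x_j=b=\sigma_j$. Lemma 2 applied to $x[j\leftarrow\varnothing]$ gives $\sigma_i=a=y_i$. Neither entry changes.

*Case 3: $j$ is firm and $a=b$.* Firmness gives $\sigma_j=b=x_j$, so $x_j$ is unchanged. Also $y_i=\sigma_j$, and any change of an entry equal to $\sigma_j$ is harmless for $\sigma_j$. ∎

### B. Construction of the Cover

**Theorem 1.** *Every monotone game has a finite cover with an NE. In particular, this holds for every SCG, whether undirected, directed or weighted.*

*Proof.* For each ordered pair $(i,j)$ of adjacent users, let $p_{ij}$ be a probability distribution on $\bar{\mathcal R}$. Let $X^i$ be a random input of $i$ whose entries are independent, with $X^i_j$ distributed as $p_{ji}$. Let $p'_{ij}$ be the distribution of $m_{ij}(X^i)$. The map $p\mapsto p'$ is a continuous map from a product of simplices to itself. By Brouwer's theorem we can choose $p$ with $p'=p$.

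By (2), the message $m_{ij}(X^i)$ is independent of $X^i_j$. Hence for every edge $\{i,j\}$ and all $s,t\in\bar{\mathcal R}$,
$$\Pr[m_{ij}(X^i)=s,\ X^i_j=t]=p_{ij}(s)\,p_{ji}(t)=\Pr[X^j_i=s,\ m_{ji}(X^j)=t].$$
The distributions of the $X^i$ therefore solve the following system, whose unknowns are probability distributions $\lambda_i$ on the inputs of each user $i$:
$$\lambda_i\{x:m_{ij}(x)=s,\ x_j=t\}=\lambda_j\{y:y_i=s,\ m_{ji}(y)=t\}.\tag{3}$$
We no longer require the entries of an input to be independent. The system is then linear with integer coefficients, so it has a rational solution $\lambda$. Let $M$ be a common denominator.

Create $M$ copies of each user $i$, and give the input $x$ to $M\lambda_i(x)$ of them. For each edge $\{i,j\}$ and each pair $(s,t)$, match the copies counted on the left of (3) to those counted on the right. This defines an $M$-cover. On every link, the input entry at each end equals the message sent by the other end.

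Let a copy of $i$ with input $x$ use the channel $\beta_i(x)$, and let $x'$ list the channels that its neighbors use. By Lemma 3, every change from $x_j$ to $x'_j$ is harmless for $\beta_i(x)$. By Lemma 2, $\beta_i(x')=\beta_i(x)$. Every copy is therefore satisfied. ∎

**Remark 2.** If $G$ is connected, each component of the cover is itself a cover, so the cover can be taken to be connected. Monotonicity cannot be dropped. The non-monotonic game without an NE in [1, App. C] is played on a path, and every cover of a path consists of disjoint copies of it.

## V. The Size of the Cover

### A. An Upper Bound and an Algorithm

Although Theorem 1 uses Brouwer's theorem, no fixed point has to be computed. The theorem guarantees that the linear system (1) is feasible, and we can solve that system directly.

**Theorem 2.** *Every monotone game has an $M$-cover with an NE for some*
$$M\le(\Delta+1)^{(N+|E|R^2)/2}.$$
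*For an unweighted SCG, directed or not, with rational payoffs given as tables, such an $M$ can be computed in polynomial time. So can a list of the configurations in the NE, with their multiplicities written in binary.*

*Proof.* By Theorem 1 and Lemma 1, the local equilibria form a nonempty polytope. It is defined by $\mu\ge0$ and $L=N+|E|R^2$ equations with integer right-hand sides. Each variable occurs in at most $\Delta+1$ equations, with coefficient $\pm1$.

The nonzero entries of a vertex $\mu$ solve a nonsingular square subsystem of order at most $L$. Let $B$ be its matrix. By Cramer's rule $|\det B|\,\mu$ is integral, and by Hadamard's inequality $|\det B|\le(\Delta+1)^{L/2}$. Lemma 1 gives the bound.

For the algorithm we must avoid listing all configurations. Fix a user $i$, a channel $r$ and a load $n\in\{0,\dots,|\mathcal K_i|\}$. For $s\ne r$, let $\ell_s$ be the least $\ell\in\{0,\dots,|\mathcal K_i|\}$ with $g^i_s(\ell+1)\le g^i_r(n+1)$, or $|\mathcal K_i|+1$ if there is none. A configuration $(r,x)$ with load $n$ on $r$ is stable exactly when every other channel $s$ has load at least $\ell_s$.

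Encode $x$ by setting $z_{js}=1$ if $x_j=s$ and $z_{js}=0$ otherwise. These stable configurations are then the integer points of the polytope
$$z\ge0,\quad \sum_s z_{js}=1\ \ (j\in\mathcal N_i),\quad \sum_{j\in\mathcal K_i}z_{jr}=n,\quad \sum_{j\in\mathcal K_i}z_{js}\ge\ell_s\ \ (s\ne r).\tag{4}$$
This is a transportation system. Its matrix is totally unimodular, so its vertices are integral.

For each triple $(i,r,n)$, introduce a weight $\omega^{irn}\ge0$ and a vector $z^{irn}$ that satisfies (4) with the right-hand sides multiplied by $\omega^{irn}$. For all users $i$, edges $\{i,j\}$ and channels $a,b$, require
$$\sum_{r,n}\omega^{irn}=1,\qquad \sum_n z^{ian}_{jb}=\sum_n z^{jbn}_{ia}.$$
This linear program has polynomial size. It is feasible, because any local equilibrium gives a solution when its configurations are grouped by $(r,n)$.

Solve the program. Whenever $\omega^{irn}>0$, write $z^{irn}/\omega^{irn}$ as a convex combination of polynomially many vertices of (4). Both steps take polynomial time [13], and they give a local equilibrium with polynomial support. Finally, compute a vertex of the face on which all variables outside this support are zero. Its least common denominator is the required $M$. ∎

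### B. When Two Copies Suffice

By the theorem on regular bipartite graphs in [1], $M=2$ suffices for undirected regular graphs with common payoff functions. Here is a second case, which includes Example 1. It adapts the familiar device of doubling a system so that each part faces its extreme inputs.

**Theorem 3.** *Suppose that in a monotone game each user $i$ has a set $D_i$ of at most two channels that always contains a best response. Then some 2-cover has an NE.*

*Proof.* Suppose that $|D_i|=2$ and that one channel of $D_i$ is a best response to every choice of the neighbors from their current sets. Then shrink $D_i$ to that channel. Repeat while this is possible. Each $D_i$ still contains a best response to every such choice.

If $|D_i|=1$, put both copies of $i$ on that channel. Otherwise put one copy on each channel of $D_i$. If adjacent users both have two channels, match their copies so that no link joins equal channels. Choose the other matchings arbitrarily. The copies of users with $|D_i|=1$ are satisfied.

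Now let $D_i=\{a,b\}$, and consider the copy of $i$ on $a$. Its neighbor corresponding to $j$ is on $a$ only if $D_j=\{a\}$, and is on $b$ whenever $b\in D_j$. This copy thus sees the smallest possible set on $a$ and the largest possible set on $b$. Since $D_i$ was not shrunk to $\{b\}$, some choice of the neighbors makes $a$ strictly better than $b$. By monotonicity the present choice does so too, and the copy is satisfied. The same argument applies to the copy on $b$. ∎

### C. Lower Bounds

In general no fixed number of copies is enough. The following results are proved in Appendices A and B.

**Theorem 4.** *For every $k\ge1$ there is a directed, unweighted SCG with $6k+1$ users, three channels and $\Delta=4$, for which an $M$-cover with an NE exists if and only if $2^k$ divides $M$. There is also a weighted SCG with these properties whose weights are symmetric and lie in $\{1,2,4,5\}$.*

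For these two classes, the bound $2^{O(N)}$ of Theorem 2 is therefore tight up to the constant in the exponent.

**Theorem 5.** *For every $k\ge1$ there is an undirected, unweighted SCG with $O(k^2)$ users and four channels such that no $M$-cover with $M\le k$ has an NE.*

## VI. Satisfying Almost All Users

### A. Small Covers

Very large covers are needed only when every copy must be satisfied.

**Theorem 6.** *For every monotone game and every $M$, some $M$-cover has a profile in which at most $\Delta(\Delta+1)R^2$ copies of each user are dissatisfied.*

*Proof.* Take a local equilibrium and put $D=\Delta R^2$. The distribution $\mu_i$ enters (1) through at most $D$ linear forms. By Carathéodory's theorem we may assume that its support has size at most $D+1$.

Give each configuration $(r,x)$ to $\lfloor M\mu_i(r,x)\rfloor$ copies of $i$. At most $D$ copies are left over, and they use arbitrary channels. On each edge $\{i,j\}$, match as many copies as possible as in Lemma 1, and complete the matching arbitrarily.

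Rounding lowered the counts on the side of $j$ by at most $D$ in total. So at most $D$ configured copies of $i$ fail to receive a suitable partner on this edge. Hence at most $D+\Delta D$ copies of $i$ are dissatisfied. ∎

### B. Rewiring Without Copies

Partition the users into $T$ classes in any way, for example by region or by radio technology. A *rewiring* of $G$ is a simple graph on the same users, in which every user has as many neighbors in each class as it has in $G$. All users keep their payoff functions.

**Theorem 7.** *For every undirected, unweighted SCG and every partition into $T$ classes, some rewiring has a profile with at most $5(TR\Delta)^2$ dissatisfied users. For rational payoff tables, both can be found in polynomial time.*

In contrast, disjoint copies of Example 1 have at least $N/5$ dissatisfied users in every profile.

*Proof.* Give user $i$ one *stub* (half of a link) for each $j\in\mathcal N_i$. A configuration $(r,x)$ of $i$ gives this stub the label $(\alpha,\gamma)$, where $\alpha=(\mathrm{class}(i),r)$ and $\gamma=(\mathrm{class}(j),x_j)$.

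*Step 1: choosing configurations.* For distributions $\mu_i$ on stable configurations, let $n_{\alpha\gamma}$ be the expected total number of stubs labelled $(\alpha,\gamma)$. By (1), the local equilibrium from Theorem 2 satisfies the $Q=\binom{TR}{2}$ equations $n_{\alpha\gamma}=n_{\gamma\alpha}$.

Restrict to its support, and keep only these equations, nonnegativity and the $N$ normalizations. A vertex of the resulting polytope has at most $N+Q$ positive entries. Thus at most $Q$ users have more than one configuration. Choose one for each of them. Every user now has a single stable configuration, and it uses the channel specified there. Each choice changed the vector $(n_{\alpha\gamma})$ by at most $2\Delta$ in $\ell_1$-norm, so
$$\sum_{\{\alpha,\gamma\}}|n_{\alpha\gamma}-n_{\gamma\alpha}|\le2\Delta Q.\tag{5}$$

*Step 2: switching links.* Start with the stubs paired as in $G$. Call a link *good* if its two labels are reverses of each other. Otherwise call the link and its stubs *bad*.

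Suppose that a bad stub labelled $(\alpha,\gamma)$ lies at $i$ on the link $\{i,j\}$, and a bad stub labelled $(\gamma,\alpha)$ lies at $i'$ on the link $\{i',j'\}$. Suppose also that neither $i'$ nor $j'$ belongs to the current set $\mathcal N_i\cup\mathcal N_j$. Pair these two stubs with each other, and pair their former partners with each other.

The new links are $\{i,i'\}$ and $\{j,j'\}$, and the graph remains simple. Since $i'$ is in the class of $j$ and $j'$ is in the class of $i$, every stub still leads to the same class. The number of good links increases, so the process stops after at most $|E|$ switches.

*Step 3: counting.* Let $b_{\alpha\gamma}$ be the final number of bad stubs labelled $(\alpha,\gamma)$. If one of them lies on $\{i,j\}$, then every bad stub labelled $(\gamma,\alpha)$ lies on one of the at most $2\Delta^2$ links that meet $\mathcal N_i\cup\mathcal N_j$. Hence $\min(b_{\alpha\gamma},b_{\gamma\alpha})\le4\Delta^2$, also when $\alpha=\gamma$.

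Good links use a label and its reverse equally often, so $b_{\alpha\gamma}-b_{\gamma\alpha}=n_{\alpha\gamma}-n_{\gamma\alpha}$. By (5), the number of bad stubs is at most
$$4\Delta^2(TR)^2+2\Delta Q\le5(TR\Delta)^2.$$
A user with no bad stub sees exactly the loads of its stable configuration, and is satisfied. ∎

## VII. Discussion

Theorem 1 limits what can be learned from local information. A deterministic message-passing algorithm that uses neither unique identifiers nor the size of the network behaves in the same way on a network and on its covers [8]. If it ever reports that a monotone game has no NE, it also does so on a cover where the report is false. Likewise, the natural linear relaxation (1) of the equilibrium conditions is always feasible. Counting arguments such as the one in Remark 1 can therefore never rule out an NE in an SCG.

For a network planner, Theorem 7 says that a mixture of user types and neighbor counts cannot by itself force more than a bounded number of users to be dissatisfied. Any larger instability is due to the particular placement of the links.

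The results have limitations. A cover or a rewiring need not be realizable by transmitters in the plane, and we do not claim that selfish updates reach the equilibria constructed here. For undirected, unweighted games we have not determined the number of copies needed: there is a wide gap between Theorems 2 and 5. The games of Theorem 5 have growing degree, and a bound depending only on $\Delta$ may hold. We also do not know whether a large *random* cover has a profile that satisfies almost all users.

## VIII. Conclusion

We have shown that every single-channel spatial congestion game with non-increasing payoffs has a pure Nash equilibrium on some finite cover of its interference graph. For unweighted games this equilibrium has a compact description that can be found by linear programming. For directed or weighted interference the cover may have to be exponentially large. Covers whose number of copies does not depend on the number of users already satisfy all but a small fraction of them.

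## Appendix

### A. Proof of Theorem 4

The channels are $a,b,c$. There is one user $y_0=[b]$, and for each $t=1,\dots,k$ there are six users as follows.

| User | List | Sources |
|---|---|---|
| $v_t$ | $[a{:}4,\ b{:}4,\ c]$ | $x_t,\ y_{t-1}$ |
| $u_t$ | $[c{:}1,\ a]$ | $v_t$ |
| $x_t$ | $[a{:}5,\ b]$ | $u_t$ |
| $p_t$ | $[a{:}2,\ c]$ | $v_t$ |
| $q_t$ | $[c{:}1,\ a]$ | $p_t$ |
| $y_t$ | $[a{:}5,\ b]$ | $q_t$ |

In the weighted game, each user is joined to each of its sources by a symmetric edge whose weight is that user's threshold. In the directed game, the sources form the interference set, and all thresholds are replaced by $1$.

The two games have the same best responses whenever all users are on listed channels, as they are in any NE. A source alone reaches the threshold, so it suffices to check that the other neighbors cannot reach it:

- At $v_t$, the other edges have total weight $1+2<4$.
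- At $x_t$ and $y_t$, the other edge, if any, has weight $4<5$.
- At $p_t$, the other edge has weight $1<2$.
- At $u_t$ and $q_t$, the other neighbor never uses $c$.

Consider an NE on an $M$-cover. Let $A_t$ and $C_t$ be the numbers of copies of $v_t$ on $a$ and on $c$. Let $X_t$ and $Y_t$ be the numbers of copies of $x_t$ and of $y_t$ on $b$.

A copy of $u_t$ is on $a$ exactly when its source is on $c$, and a copy of $x_t$ is on $b$ exactly when its source is on $a$. Since links form perfect matchings, $X_t=C_t$. In the same way, the path $v_t,p_t,q_t,y_t$ gives $Y_t=A_t$.

Both sources of $v_t$ use $a$ or $b$. A copy of $v_t$ is on $a$ if both are on $b$, on $c$ if exactly one is, and on $b$ if neither is. Counting the sources on $b$ gives
$$X_t+Y_{t-1}=2A_t+C_t.$$
Thus $Y_{t-1}=2Y_t$. Since $Y_0=M$, we obtain $M=2^kY_k$.

Conversely, let $2^k$ divide $M$, and set $A_t=C_t=X_t=Y_t=M/2^t$. Link the copies of $v_t$ on $a$ to two sources on $b$. Link those on $c$ to a copy of $y_{t-1}$ on $b$ and a copy of $x_t$ on $a$. Link the remaining copies, which use $b$, to two sources on $a$. These links form perfect matchings.

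Put $M/2^t$ copies of each of $u_t,x_t,p_t,q_t,y_t$ on its second listed channel and the rest on its first. Link the former to the $M/2^t$ copies of the source that occupy this first channel, and complete the matchings arbitrarily. All copies are satisfied. ∎

### B. Proof of Theorem 5

The channels are $a,b,c,d$. Put $t=k+1$. The main users are
$$v_1=[b{:}t,c],\qquad v_j=[a{:}1,b{:}t,c]\ \ (2\le j\le k),\qquad u_j=[a{:}2,b]\ \ (1\le j\le k).$$

Let $v,v'$ be main users, and let $r\ne r'$ be channels in $\{a,b,c\}$. A *bundle of width $w$ from $(v,r)$ to $(v',r')$* consists of one new user $[r{:}1,d]$, called the *tap*, and $w$ new users $[d{:}1,r']$, called the *outlets*. The tap is adjacent to $v$. Each outlet is adjacent to the tap and to $v'$.

In an NE on a cover, outlets never use $r$ and main users never use $d$. So a copy of the tap is on $d$ exactly when its copy of $v$ is on $r$. A copy of an outlet is on $r'$ exactly when its tap is on $d$. Therefore *each outlet has as many copies on $r'$ as $v$ has on $r$.*

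We add the following bundles:

- for $j<k$, one of width $1$ from $(v_j,c)$ to $(v_{j+1},a)$;
- for $j<k$, one of width $t$ from $(v_{j+1},b)$ to $(u_j,a)$;
- one of width $t$ from $(v_k,c)$ to $(u_k,a)$;
- for $j\le k$, one of width $t$ from $(u_j,a)$ to $(v_j,b)$.

The game has $O(k^2)$ users. Suppose that an $M$-cover with $M\le k$ has an NE. Let $B_j$ and $C_j$ be the numbers of copies of $v_j$ on $b$ and on $c$, and put $C_0=M$ and $B_{k+1}=C_k$.

For $j\ge2$, the only neighbor of $v_j$ that can use $a$ is the outlet of its incoming bundle of width $1$. Hence $B_j+C_j=C_{j-1}$, and this also holds for $j=1$. Summing gives
$$B_1+\dots+B_{k+1}=M.\tag{6}$$
We establish two facts for $1\le j\le k$.

*(i) If $B_{j+1}=0$, then $B_j=0$.* No outlet leading to $u_j$ has a copy on $a$. Each copy of $u_j$ thus has load at most one on $a$, from its own tap, and so it uses $a$. Every copy of $v_j$ then has $t$ outlets on $b$, and does not use $b$.

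*(ii) If $B_{j+1}>0$ and $C_{j-1}=M$, then $B_j>0$.* Each of the $t$ outlets leading to $u_j$ has a copy on $a$. Since $t>M$, some copy of $u_j$ is adjacent to two of these, and so is not on $a$. Consequently each of the $t$ outlets from $u_j$ to $v_j$ has a copy that is not on $b$. Again some copy of $v_j$ is adjacent to two of these. Its load on $b$ is at most $t-2$ from outlets and at most one from its own tap, which is less than $t$. As $C_{j-1}=M$, no copy of $v_j$ uses $a$. So this copy uses $b$.

Let $m$ be the least index with $B_m>0$, which exists by (6). If $m>1$, then $C_{m-2}=M$, and (ii) gives $B_{m-1}>0$, a contradiction. So $B_1>0$, and (i) shows that all of $B_1,\dots,B_{k+1}$ are positive. By (6), $M\ge k+1$, contrary to our assumption. ∎
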